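# Smoothed Stability of One Stage Stochastic Programs with Complementarity Constraints: Polynomial Calmness Constants without Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Xu and Lin proved that the optimal value of a one stage stochastic program with complementarity constraints is calm in the probability measure, provided that an error bound holds uniformly over nearby measures. We obtain this conclusion, with explicit constants and with no error bound or constraint qualification, for most problems near any given smooth one. We assume that the constraints confine the variables to a ball, that the expected data have Lipschitz gradients at the reference measure, and that there are no more complementarity pairs than variables. Small Gaussian noise is added once to all affine coefficients of the slack variable form of the problem. With high probability, the resulting problem is either infeasible for all nearby measures, or feasible for all of them with a calm optimal value and Hölder calm solutions. The moduli, the inverse radius of the neighborhood and an exact penalty parameter are polynomial in the dimensions, the smoothness bound, the inverse noise level and the inverse failure probability. In the same model the error bound constant can be exponentially large. For bounded Lipschitz integrands we deduce a polynomial sample size for sample average approximation with exact complementarity constraints.

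**Keywords** SMPEC · Stability · Smoothed analysis · Exact penalty · Empirical probability measure

## 1 Introduction

Complementarity constraints describe equilibria inside an optimization model [1]. When the objective and the constraint functions are expected values, one obtains the one stage stochastic mathematical program with equilibrium constraints (SMPEC) of Birbil et al. [2]. Its distribution is rarely known exactly, so it matters how the solution reacts when the true measure $P$ is replaced by an approximation $Q$.

Liu, Xu and Lin [3, Theorem 3.1] proved that the solution set is upper semi-continuous at $P$ and that the optimal value satisfies
$$|\vartheta(Q)-\vartheta(P)|\le L^*\mathscr D(P,Q)\tag{1}$$
near $P$, where $\mathscr D$ is a pseudo-metric of the kind used in [4]. They assume that the approximating problems are feasible and satisfy an error bound with a common constant $\beta$. Their modulus grows with $\beta$, and they ask whether this assumption can be weakened.

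Later work has treated stochastic generalized equations [5] and value functions of parametric MPECs [6]. Gfrerer and Klatte [7] and Gfrerer and Mordukhovich [8] gave point-based constraint qualifications for stability and for uniform error bounds. Lew et al. [9] obtained consistency of sample average approximation (SAA) without a constraint qualification by relaxing the constraints. Regularity is also known to be generic, for nonlinear programs by Spingarn and Rockafellar [10] and for complementarity constraints by Scholtes and Stöhr [11]. These genericity theorems do not bound $L^*$ or the neighborhood on which (1) holds. Polynomial bounds of this kind are known in smoothed analysis [12], for linear programs [13] and for binary programs [14].

We prove such bounds for nonconvex SMPECs. Suppose that the constraints confine the $n$ variables to a ball, that the expected data at $P$ have Lipschitz gradients, and that there are $m\le n$ complementarity pairs. Write all constraints as equations with slack variables, and add small independent $N(0,\sigma^2)$ noise to all affine coefficients. Theorem 3.1 says that, except with probability $\alpha$, feasibility at $P$ implies (1) for every $Q$ with continuous expected data and $\mathscr D(P,Q)\le1/L^*$. Here $L^*$ is polynomial in the dimensions, the smoothness bound, $1/\sigma$ and $1/\alpha$. Feasibility at $Q$ is a conclusion, and upper semi-continuity of solutions is replaced by a Hölder estimate. The condition $m\le n$ loses nothing, because for $m>n$ the randomized problem is almost surely infeasible.

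One might try to estimate $\beta$ and then apply [3]. This cannot work. The feasible set has $2^m$ branches, and Proposition 3.2 gives problems for which $\beta\ge2^{m/2}$ with probability bounded away from zero. We therefore study global minimizers of penalized problems. We show that a certain weighted Jacobian is unlikely to be nearly singular at such a minimizer. It follows that the penalized value has few narrow wells as a function of the right-hand side. Its total variation is then small, and this controls the constraint residual.

Several ingredients are borrowed. Selecting a minimizer without looking at some of the random coefficients is the device behind the gap lemmas of Beier and Vöcking [14]. We combine it with a computation of Kac–Rice type [15] and with the column-by-column treatment of small singular values in [16]. The local norm is modeled on the Dikin ellipsoid of interior point methods. That a random linear term produces quadratic growth is classical in qualitative form; compare [10].

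Section 2 collects notation and tools. Section 3 proves the stability theorem and compares it with error bounds. Section 4 treats empirical measures, and Sect. 5 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for Euclidean and operator norms, $\mathcal B$ for the closed unit ball of $\mathbb R^n$, and $e_i$ for coordinate vectors. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants only.

Let $\mathcal I$ be a nonempty family of $m$-element subsets of $\{1,\dots,p\}$, and put
$$K:=\bigcup_{I\in\mathcal I}\{y\in\mathbb R^p_+: y_l=0\text{ for }l\in I\}.$$
The system $0\le G\perp H\ge0$, $g\ge0$, with $m$ complementarity pairs, has the form $(G,H,g)\in K$. Equality constraints and vertical complementarity constraints are covered as well; each adds one to $m$.

We use the following standard facts.

- **(F1)** A matrix with at most $d$ rows and columns and independent $N(0,\sigma^2)$ entries has norm above $\sigma(2\sqrt d+t)$ with probability at most $e^{-t^2/2}$ [17].
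- **(F2)** A subset of a ball of radius $R$ in $\mathbb R^k$ has an $\eta$-net with at most $(1+2R/\eta)^k$ points. The unit sphere has one with at most $2k(1+2/\eta)^{k-1}$ points.
- **(F3)** A concave $V:\mathbb R\to\mathbb R$ is twice differentiable almost everywhere, and $\int\Psi(V'(c))|V''(c)|\,dc\le\int\Psi(\tau)\,d\tau$ for Borel $\Psi\ge0$.
- **(F4)** For a finite measure $\mu$ on $\mathbb R$, the set of $c$ with $\sup_{r>0}\mu([c-r,c+r])/r>\nu$ has Lebesgue measure $\lesssim\mu(\mathbb R)/\nu$. This is the Hardy–Littlewood inequality.
- **(F5)** If $F$ is continuous on a compact set, then $F(x)+c^Tx$ has a unique minimizer for almost every $c$. Indeed, minimizers are supergradients of the minimum value, which is concave in $c$.

Let $U$ be continuous on $[0,\ell]$. For a closed subinterval $\Delta$ with midpoint $s$ and closed halves $\Delta^\pm$, define the *depth*
$$\operatorname{dep}(\Delta):=\min\{\max_{\Delta^-}U,\ \max_{\Delta^+}U\}-U(s)\ge0 .$$

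**Lemma 2.1** *Let $s_k=k2^{-J}\ell$. Then*
$$\sum_{k=0}^{2^J-1}|U(s_{k+1})-U(s_k)|\le2(\max U-\min U)+2\sum_\Delta\operatorname{dep}(\Delta),$$
*where $\Delta$ runs over the dyadic subintervals of lengths $\ell,\ell/2,\dots,2^{1-J}\ell$.*

*Proof* The left side is the integral over $\theta$ of the number of crossings of level $\theta$ by the sequence $U(s_k)$. Each crossing is an end of a maximal run of indices with $U(s_k)<\theta$. Runs containing $0$ or $2^J$ give at most two crossings in total, and none unless $\theta$ lies in the range of $U$.

Every other run gives two crossings. Represent it by its index $k$ divisible by the highest power of two, say $2^j$. The indices $k\pm2^j$ are divisible by $2^{j+1}$, so they lie outside the run. Hence $U(s_k)<\theta\le U(s_k)+\operatorname{dep}(\Delta)$ for the dyadic interval $\Delta=[s_{k-2^j},s_{k+2^j}]$. Integration over $\theta$ gives the claim. □

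## 3 Sensitivity Analysis

The given problem is
$$\min\ \mathbb E_P[f(z,\xi)]\quad\text{s.t.}\quad z\in\mathcal B,\quad \mathbb E_P[C(z,\xi)]\in K.\tag{2}$$
For the SMPEC of [3], take $C=(G,H,g)$, where $g\ge0$ describes the set $Z$ of admissible decisions. Write $f_Q(z)=\mathbb E_Q[f(z,\xi)]$ and $C_Q(z)=\mathbb E_Q[C(z,\xi)]$. Let $\mathscr P$ be the set of probability measures for which these functions are finite and continuous on $\mathcal B$. As in [3], put
$$\mathscr D(P,Q):=\sup_{z\in\mathcal B}\max\{|f_Q(z)-f_P(z)|,\ \|C_Q(z)-C_P(z)\|_\infty\}.$$

The following assumptions concern $P$ only.

**Assumption 3.1** *The functions $f_P$ and $C_P$ are continuously differentiable on $\mathcal B$. Their norms, the norms of their derivatives and the Lipschitz constants of their derivatives are at most $L$, where $L\ge1$.*

**Assumption 3.2** *$\operatorname{dist}(C_P(z),K)\ge1$ whenever $\|z\|=1$.*

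Assumption 3.2 is a normalized form of boundedness. If $Z\subset\frac12\mathcal B$, it is obtained by appending the redundant inequality $1-2\|z\|^2\ge0$.

These assumptions do not imply stability of (2) itself. The constraint $0\le z^2+\mathbb E[\xi]\perp1\ge0$ is feasible when $\mathbb E[\xi]=0$ and infeasible when $\mathbb E[\xi]>0$; compare [9, Remark 2.1]. We therefore randomize the problem.

Put $d=n+p$ and $x=(z,y)\in\mathbb R^d$. Let $\Theta=(c,A,b)\in\mathbb R^d\times\mathbb R^{p\times d}\times\mathbb R^p$ have independent $N(0,\sigma^2)$ entries, with $\sigma\le1$. For $Q\in\mathscr P$ consider
$$\min\ f_Q(z)+c^Tx\quad\text{s.t.}\quad z\in\mathcal B,\quad y\in K,\quad C_Q(z)-y+Ax+b=0.\tag{3}$$
The same $\Theta$ is used for every $Q$. Splitting $c=(c_z,c_y)$ and $A=(A_z,A_y)$ and eliminating $y$ turns (3) into a problem of the form (2), with integrands
$$C^\Theta=(\mathrm{Id}-A_y)^{-1}(C+A_zz+b),\qquad f^\Theta=f+c_z^Tz+c_y^TC^\Theta .$$
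Thus the data are changed slightly, while complementarity is imposed exactly. We denote the feasible set, optimal value and solution set of this problem in the variable $z$ by $\mathcal F(Q)$, $\vartheta(Q)$ and $S_{opt}(Q)$.

In Sects. 3.1 and 3.2, both assumptions hold and $m\le n$. Define
$$\varphi(x)=f_P(z)+c^Tx,\qquad h(x)=C_P(z)-y+Ax+b,$$
$$X=\{x:\ z\in\mathcal B,\ y\in K,\ \|y\|\le3L\}.$$
For $k=1,2$, let $\mathcal E_k$ be the event $\max\{\|c\|,\|A\|,\|b\|\}\le k/(40L)$.

On $\mathcal E_2$, every $x\in X$ satisfies $\|Ax+b\|\le1/4$, $|\varphi(x)|\le2L$ and $\|\nabla h(x)\|\le3L$. If also $\|h(x)\|\le1/2$, then $\|C_P(z)-y\|\le3/4$. The assumptions therefore give, on $\mathcal E_2$,
$$x\in X,\ \|h(x)\|\le\tfrac12\quad\Longrightarrow\quad\|z\|\le1-\tfrac1{4L},\quad\|y\|\le2L.\tag{4}$$

Finally, put $a=dL/\sigma$, fix an integer $\nu\ge40a$ to be chosen later, and let
$$\kappa=\nu^3,\qquad\Lambda=\nu^{18}.$$

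### 3.1 Minimizers of Penalized Problems

For $0<w\le\nu^{-4}$ define
$$B_w(x)=\frac\kappa w\sum_{l=1}^p(w-y_l)_+^2 .$$
On $X$ it is nondecreasing in $w$, and $0\le B_w\le p\kappa w\le1$. Given a nonrandom, continuously differentiable $\psi:\mathbb R^p\to[0,\infty)$, we minimize
$$F(x)=\varphi(x)+B_w(x)+\psi(h(x))\tag{5}$$
over $X$. By (F5), the minimizer is almost surely unique.

Call $x\in X$ *regular* if it satisfies the two conclusions of (4) and exactly $m$ coordinates of $y$ are at most $w/2$. These $m$ coordinates are then zero.

**Lemma 3.1** *The probability that $\mathcal E_2$ holds and $F$ has a non-regular minimizer $x$ with $F(x)\le4L$ and $\|h(x)\|\le1/2$ is $\lesssim a/\kappa$.*

*Proof* By (4), such a minimizer has a coordinate $y_l\le w/2$ that can be increased without leaving $K$. Fix $l$, and fix $c$ and $A$ satisfying the bounds in $\mathcal E_2$. Let $\bar c$ and $\bar A$ be the coefficients of $y_l$ in $\varphi$ and $h$. Then $1/2\le\|\bar A\|\le2$.

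Write $b=b'-s\bar A$ with $b'\perp\bar A$, and condition on $b'$. The density of $s$ is at most $1/\sigma$. Let $E$ be the set of $s$ for which the event occurs with index $l$, and put $V(s)=\min_XF-\bar cs$. On $E$ we have $|s|\le1/10$ and $|V(s)|\le5L$.

Take $s,s'\in E$ with $s'\ge s+w$. Increase $y_l$ by $s'-s$ in the minimizer for $s$, and use the new point at $s'$. It lies in $X$, its value of $h$ is unchanged, and $B_w$ drops by at least $\kappa w/4$. Hence $V(s')\le V(s)-\kappa w/4$.

A $w$-separated subset of $E$ thus has at most $1+40L/(\kappa w)$ points, so $E$ has measure $\lesssim L/\kappa$. Multiply by $1/\sigma$ and sum over $l$. □

At a regular point $x$, let $S$ index the coordinates of $z$ and the nonzero coordinates of $y$. Then $|S|=d-m\ge p$. For $j\in S$, put $\omega_j=1$ on coordinates of $z$ and $\omega_j=1+w/x_j^2$ on coordinates of $y$. Note that $\omega_j\le5/w$. For $v\in\mathbb R^S\subset\mathbb R^d$ define
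$$\|v\|_x^2=\sum_{j\in S}\omega_jv_j^2 .$$
Let $M$ and $T$ be the Jacobians at $x$ of $h$ and of $(\varphi+B_w,h)$ with respect to the variables in $S$. We write $T_j$ for the columns of $T$.

Suppose that $\|v\|_x\le\sqrt w/2$. Then $\|v\|\le1/(4L)$, and $|v_j|\le x_j/2$ on coordinates of $y$. Hence $x+v\in X$, and
$$\begin{aligned}\|h(x+v)-h(x)-Mv\|&\le\tfrac L2\|v\|_x^2,\\(\varphi+B_w)(x+v)&\le(\varphi+B_w)(x)+\nabla(\varphi+B_w)(x)^Tv+5\kappa\|v\|_x^2 .\end{aligned}\tag{6}$$
Indeed, the Taylor remainder of a term of $B_w$ vanishes if $x_j\ge2w$. Otherwise it is at most $\kappa v_j^2/w\le4\kappa\omega_jv_j^2$.

Put $\lambda=\nabla\psi(h(x))$ and $\tilde\lambda=(1,\lambda)$. At a regular minimizer, stationarity gives $Tv=(-\lambda^TMv,Mv)$. So $T$ maps into the $p$-dimensional space $\tilde\lambda^\perp$. Its $p$-th singular value with respect to $\|\cdot\|_x$ is
$$\gamma(x)=\min_{u\perp\tilde\lambda,\ \|u\|=1}\Big(\sum_{j\in S}(u^TT_j)^2/\omega_j\Big)^{1/2}.$$
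If $\gamma(x)>0$, the pseudo-inverse of $T$ yields a linear map $R:\mathbb R^p\to\mathbb R^S$ with
$$MRe=e,\qquad\|Re\|_x\le\frac{(\|e\|^2+(\lambda^Te)^2)^{1/2}}{\gamma(x)}.\tag{7}$$

The next estimate does not involve the number of branches of $K$.

**Lemma 3.2** *Let $t>0$ and $\Gamma\ge0$. Consider the event that the minimizer $x$ of $F$ is regular, that $\gamma(x)\le t\sqrt w$, and that some $v\in\mathbb R^S$ satisfies $\|v\|_x=1$, $\|Tv\|\le t\sqrt w$ and*
$$\psi(h(x)+rMv)\le\psi(h(x))+r\lambda^TMv+\Gamma r^2\quad\text{for all }r\text{ near }0.$$
*Its probability is $\lesssim a^3(\kappa+\Gamma)t$.*

*Proof* Some $j\in S$ has $\omega_jv_j^2\ge1/d$. Fix $j$, and let $E_j$ be the event that this occurs and the minimizer is unique. We first derive two consequences of $E_j$.

Let $u$ be a unit vector in $\tilde\lambda^\perp$ minimizing $\sum_{i\in S\setminus\{j\}}(u^TT_i)^2/\omega_i$. We choose it by a fixed Borel rule that uses only $\lambda$ and the columns and weights with $i\ne j$. The minimum is at most $t^2w$. By Cauchy–Schwarz, $|v_j||u^TT_j|\le\|Tv\|+t\sqrt w\le2t\sqrt w$. Since $\omega_j\le5/w$,
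$$|u^TT_j|\le5t\sqrt d.\tag{8}$$

Next, (6) and stationarity give $F(x+rv)\le F(x)+6(\kappa+\Gamma)\|\tilde\lambda\|r^2$ for small $r$. Regard $V(c_j)=\min_XF$ as a concave function of $c_j$ alone. Testing with $x+rv$ and optimizing over $r$ gives, for small $\theta$,
$$V(c_j+\theta)\le V(c_j)+\theta x_j-\frac{\theta^2}{2\chi},\qquad\chi:=12d(\kappa+\Gamma)\|\tilde\lambda\|\omega_j .$$
Consequently, almost everywhere on $E_j$,
$$V'(c_j)=x_j,\qquad\chi|V''(c_j)|\ge1.\tag{9}$$

Now minimize $F$ on the slice $X\cap\{x_j=\tau\}$. Its minimizers do not depend on $c_j$. Suppose that there is exactly one, and that it is regular with $j\in S$. Evaluate $\lambda,u,\chi,T_j$ there, and let $\hat c(\tau)$ be the value of $c_j$ for which $\tilde\lambda^TT_j=0$. With $\rho$ the $N(0,\sigma^2)$ density, put
$$\Psi(\tau)=\chi\,\rho(\hat c(\tau))\,\mathbf 1\{\text{(8) holds when }c_j=\hat c(\tau)\}.$$
In all other cases put $\Psi(\tau)=0$.

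On $E_j$, the global minimizer is the unique minimizer of its slice, and $c_j=\hat c(x_j)$. Hence (8), (9) and (F3) give
$$\operatorname{Prob}(E_j)\le\mathbb E\int\Psi(V'(c_j))|V''(c_j)|\,dc_j\le\int\mathbb E\,\Psi(\tau)\,d\tau.\tag{10}$$

Fix $\tau$, with $|\tau|\le3L$, and let $A_j$ be the $j$-th column of $A$. Condition on $b+\tau A_j$ and on all entries of $\Theta$ other than $c_j,A_j,b$. This determines the slice problem up to an additive constant. It therefore determines the slice minimizer, as well as $\lambda$, $u$ and $\chi$.

Conditionally, $T_j$ equals $(c_j,A_j)$ plus a constant. It is Gaussian with covariance at least $\sigma^2(1+\tau^2)^{-1}\mathrm{Id}$. Since $u\perp\tilde\lambda$, the pair $(\tilde\lambda^TT_j,u^TT_j)$ has a continuous density
$$\varrho\le\frac{1+\tau^2}{2\pi\sigma^2\|\tilde\lambda\|}.$$
As $\tilde\lambda^TT_j=c_j-\hat c(\tau)$, the conditional expectation of $\Psi(\tau)$ is either zero or
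$$\chi\int_{|r|\le5t\sqrt d}\varrho(0,r)\,dr\lesssim d^{3/2}(\kappa+\Gamma)t\,\omega_jL^2/\sigma^2 .$$
The weight $\omega_j$ depends on $\tau$ only. Its integral over the relevant range, $[-1,1]$ or $[w/2,2L]$, is $\lesssim L$. Insert this in (10), sum over $j$, and use $d^{5/2}L^3/\sigma^2\le a^3$. □

We now use the particular penalty
$$\psi_0(e)=\Lambda\sqrt{\|e\|^2+\varepsilon^2}.$$
It is $\Lambda$-Lipschitz, and its gradient is $(\Lambda/\varepsilon)$-Lipschitz.

**Lemma 3.3** *Let $0<\varepsilon\le\nu^{-18}$ and $\psi=\psi_0$. The probability that $\mathcal E_1$ holds and the minimizer of $F$ satisfies $F(x)<4L$ and $\|h(x)\|>\varepsilon$ is $\lesssim a^5\log(1/\varepsilon)/\nu$.*

*Proof* Fix $i\le p$ and put $\ell=\nu^{-17}$. For $0\le s\le\ell$ define $\psi_s(e)=\psi_0(e+se_i)$ and
$$U(s)=\min\Big\{4L,\ \min_X(\varphi+B_w+\psi_s\circ h)\Big\}.$$
This function is $\Lambda$-Lipschitz. On $\mathcal E_2$ its values lie in $[-2L,4L]$.

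*Step 1: narrow wells are unlikely.* Fix $r<r'$ in $[0,\ell]$ and $W$ with $r'-r\le W\le\ell$. We claim that
$$\operatorname{Prob}\Big(\mathcal E_2,\ \min_{[r,r']}U<\min\{U(r),U(r')\}-\frac{2L\Lambda W}\nu\Big)\lesssim\frac{a^3}{\nu^3}.\tag{11}$$
Let $F'$ be the function (5) formed with $w'=\max\{w,\nu^{13}W\}\le\nu^{-4}$ and with the continuously differentiable penalty
$$\psi'(e)=\min_{r\le s\le r'}\psi_s(e)=\Lambda\big(\operatorname{dist}(e,-[r,r']e_i)^2+\varepsilon^2\big)^{1/2}.$$
In this step, regularity and the associated notation refer to $F'$.

We have $0\le B_{w'}-B_w\le p\nu^{16}W\le\Lambda W/\nu$. On the event in (11), the minimizer $x$ of $F'$ therefore satisfies
$$F'(x)<\min\{U(r),U(r')\}-L\Lambda W/\nu.\tag{12}$$
The value $s$ attaining $\psi'(h(x))$ must then lie strictly between $r$ and $r'$. So $\psi'$ is constant in the direction $e_i$ near $h(x)$, and $\lambda_i=0$. Also $F'(x)<4L$, whence $\|h(x)\|\le\ell+6L/\Lambda\le1/2$.

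Discard the events of Lemmas 3.1 and 3.2 for $F'$, with $t=\nu^{-6}$ and $\Gamma=0$. Their total probability is $\lesssim a^3\nu^{-3}$. Then $x$ is regular, and there is $v_0\in\mathbb R^S$ with
$$Mv_0=e_i,\qquad\|v_0\|_x\le1/(t\sqrt{w'}).$$
To see this, suppose that there is none. Then $\gamma(x)<t\sqrt{w'}$ by (7). Since $|S|\ge p$, either $M$ has a nonzero kernel or it is invertible. Normalizing a kernel vector or $M^{-1}e_i$ gives $v$ with $\|v\|_x=1$, $Mv=\theta e_i$ and $|\theta|<t\sqrt{w'}$. Then $Tv=(0,\theta e_i)$, and we are in the discarded event of Lemma 3.2.

Take $v=(s-r)v_0$. It satisfies $\|v\|_x\le\nu^{-7}\sqrt{w'}$, $\|v\|_x^2\le W/\nu$ and $\lambda^TMv=0$. Moreover $h(x)+Mv+re_i=h(x)+se_i$. Testing $U(r)$ with $x+v$ and using (6), we get
$$U(r)\le F'(x)+(5\kappa+L\Lambda/2)W/\nu\le F'(x)+L\Lambda W/\nu .$$
This contradicts (12), and (11) follows.

*Step 2: the variation is small.* Let $\Delta\subset[0,\ell]$ be an interval of length $W$. Divide each of its halves into $\nu$ equal parts. Restricting the two maxima in $\operatorname{dep}(\Delta)$ to the division points changes them by at most $\Lambda W/\nu$.

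Apply (11) to the at most $(\nu+1)^2$ pairs of these points. On $\mathcal E_2$ we obtain $\operatorname{dep}(\Delta)\le3L\Lambda W/\nu$, except with probability $\lesssim a^3/\nu$. Always $\operatorname{dep}(\Delta)\le\Lambda W$, so
$$\mathbb E[\mathbf 1_{\mathcal E_2}\operatorname{dep}(\Delta)]\lesssim a^3\Lambda W/\nu .$$

Choose $J$ so that $W_0=2^{-J}\ell$ lies in $(\varepsilon/(4\sqrt p),\varepsilon/(2\sqrt p)]$. Then $1\le J\le\log_2(1/\varepsilon)$. With $s_k=kW_0$, Lemma 2.1 and $\Lambda\ell/\nu=1$ give
$$\mathbb E\Big[\mathbf 1_{\mathcal E_2}\sum_k|U(s_{k+1})-U(s_k)|\Big]\lesssim Ja^3\Lambda\ell/\nu.\tag{13}$$

*Step 3: a large residual forces variation.* Let $D_i$ be the event that $\mathcal E_1$ holds and a minimizer of $F$ has $F(x)<4L$ and $|\partial_i\psi_0(h(x))|\ge\Lambda/\sqrt{2p}$. The event in the lemma is contained in $\bigcup_iD_i$.

Let $D_{ik}$ be the event that $(c,A,b+s_ke_i)\in D_i$. This shift changes the law of $b$ by at most $\ell/\sigma$ in total variation. Thus $\operatorname{Prob}(D_{ik})\ge\operatorname{Prob}(D_i)-\ell/\sigma$. Also $D_{ik}\subset\mathcal E_2$.

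On $D_{ik}$, with $0<k<2^J$, keep $x$ fixed and move $s$ by $W_0$ in the direction of decrease. This gives
$$U(s_k)-\min\{U(s_{k-1}),U(s_{k+1})\}\ge\frac{\Lambda W_0}{\sqrt{2p}}-\frac{\Lambda W_0^2}{2\varepsilon}\ge\frac{\Lambda W_0}{3\sqrt p}.$$
Sum over $k$ and compare with (13). We obtain $\operatorname{Prob}(D_i)\lesssim\ell/\sigma+\sqrt p\,Ja^3/\nu$. Summation over $i$ proves the lemma. □

### 3.2 Stability of Optimal Value and Optimal Solution

By a *$\delta$-perturbation* we mean problem (3) with $(f_Q,C_Q)$ replaced by any continuous pair $(f',C')$ such that $|f'-f_P|\le\delta$ and $\|C'-C_P\|\le\delta$ on $\mathcal B$. We write $\varphi'$, $h'$ and $\vartheta'$ for its objective, constraint map and optimal value.

On $\mathcal E_2$ and for $\delta\le1/4$, its feasible points satisfy $\|y\|\le L+1/4+(\|y\|+2)/20$. They therefore form a compact subset of $X$.

We first treat perturbations of one fixed size. Put $\nu_*=\nu^{153}$.

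**Proposition 3.1** *Let $0<\varepsilon\le1/\nu_*$. On $\mathcal E_1$, outside an event of probability $\lesssim a^5\log(1/\varepsilon)/\nu$, the following holds. If one $\varepsilon$-perturbation is feasible, then all are, and their optimal values differ by at most $\nu_*\varepsilon$.*

*Proof* Let $x$ minimize (5) with $w=\nu^{149}\varepsilon$ and $\psi=\psi_0$. Discard the events of Lemmas 3.1–3.3, taking $t=\nu^{-56}$ and $\Gamma=\Lambda t^2w/\varepsilon=\nu^{55}$. Their total probability is as stated.

Any feasible point $x'$ of an $\varepsilon$-perturbation has $\|h(x')\|\le\varepsilon$. Hence
$$F(x)\le\varphi'(x')+(1+p\nu^{152}+\sqrt2\Lambda)\varepsilon<4L.\tag{14}$$
Assume that such a point exists. Then $\|h(x)\|\le\varepsilon$ and $x$ is regular.

We also have $\gamma(x)>t\sqrt w$. Otherwise, since $|S|\ge p$, some $v$ has $\|v\|_x=1$ and $\|Tv\|\le t\sqrt w$. The Lipschitz bound on $\nabla\psi_0$ then puts us in the event of Lemma 3.2.

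As $\|\lambda\|\le\Lambda$, (7) gives, for $\|e\|\le3\varepsilon$,
$$\|Re\|_x^2\le\frac{36\Lambda^2\varepsilon^2}{t^2w}=\frac{36\varepsilon}\nu\le\frac w4 .$$
Take any $\varepsilon$-perturbation. By (6),
$$\|e-h'(x+Re)\|\le\|h(x)\|+18L\varepsilon/\nu+\varepsilon\le3\varepsilon .$$
Brouwer's theorem gives $e$ in this ball with $h'(x+Re)=0$. So the perturbation is feasible, and (6) yields
$$\vartheta'\le F(x)+3\Lambda\varepsilon+180\nu^2\varepsilon+\varepsilon\le F(x)+4\Lambda\varepsilon .$$
Together with (14), this puts all the values $\vartheta'$ in an interval of length $(p\nu^{152}+6\Lambda)\varepsilon\le\nu_*\varepsilon$. □

A union bound over all dyadic values of $\varepsilon$ would diverge. The following crude estimate allows us to stop after polynomially many of them.

**Lemma 3.4** *Let $0<\eta\le1$. For $x\in X$, let $M_\eta(x)$ be the Jacobian of $h$ with respect to $z$ and those $y_l$ that exceed $\eta$. On $\mathcal E_2$, outside an event of probability at most $(c_0a)^{3d}\eta$, the matrix $M_\eta(x)$ has a right inverse of norm at most $1/\eta$ whenever $\|h(x)\|\le\eta$. Here $c_0\ge1$ is an absolute constant.*

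*Proof* Failure gives $x\in X$ and a unit vector $u\in\mathbb R^p$ with $\|h(x)\|\le\eta$ and $\|M_\eta(x)^Tu\|\le\eta$. There are at most $2^p$ possible sets $S$ of columns. Fix one, with $|S|=k$.

Set the other coordinates of $x$ to zero. Then round $x$ to an $\eta$-net of $\{x\in\mathbb R^S:\|z\|\le1,\|y\|\le3L\}$, and round $u$ to an $\eta$-net of the sphere. By (F2), there are at most $2p(9L/\eta)^k(3/\eta)^{p-1}$ resulting pairs.

At the rounded pair, both $h(x)$ and the gradient of $u^Th$ in the variables $S$ have norm $\lesssim L\sqrt p\,\eta$. For a fixed pair, this gradient is Gaussian with covariance $\sigma^2\mathrm{Id}_k$ and does not depend on $b$. Given $A$, the vector $h(x)$ is Gaussian with covariance $\sigma^2\mathrm{Id}_p$. The probability for one pair is thus at most $(O(a)\eta)^{k+p}$. The union bound leaves one factor $\eta$, as claimed. □

We can now state the main result.

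**Theorem 3.1** *There is an absolute constant $q$ with the following property. Let Assumptions 3.1 and 3.2 hold, let $m\le n$ and $0<\alpha<1$, and let*
$$0<\sigma\le\frac1{40L\big(2\sqrt d+\sqrt{2\log(12/\alpha)}\big)}.$$
*Put*
$$L^*=\Big(\frac{dL}{\sigma\alpha}\Big)^q,\qquad U_P=\{Q\in\mathscr P:\mathscr D(P,Q)\le1/L^*\}.$$
*With probability at least $1-\alpha$ over $\Theta$, either $\mathcal F(Q)=\emptyset$ for all $Q\in U_P$, or all of the following hold:*

*(i) $S_{opt}(P)$ is a single point $z^*$, and for all $z\in\mathcal B$,*
$$\mathbb E_P[f^\Theta(z,\xi)]+L^*\operatorname{dist}\big(\mathbb E_P[C^\Theta(z,\xi)],K\big)\ge\vartheta(P)+\|z-z^*\|^2/L^*;$$

*(ii) $\emptyset\ne S_{opt}(Q)\subset z^*+\sqrt{L^*\mathscr D(P,Q)}\,\mathcal B$ for all $Q\in U_P$;*

*(iii) $|\vartheta(Q)-\vartheta(P)|\le L^*\mathscr D(P,Q)$ for all $Q\in U_P$.*

*Proof* Put
$$\eta=\frac\alpha4(c_0a)^{-3d},\qquad k_0=\Big\lceil\log_2\frac{8L}{\eta^2}\Big\rceil,\qquad\varepsilon_k=\frac{2^{-k}}{\nu_*},\qquad\bar\varepsilon=\varepsilon_{k_0}\le\frac{\eta^2}{8L}.$$
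Let $L_0=\nu^{154}$ and $\Phi=\varphi+4L_0\|h\|$, and let $x^*=(z^*,y^*)$ minimize $\Phi$ on $X$.

*Step 1: quadratic growth.* As a function of $c_j$, the value $V=\min_X\Phi$ is concave with slopes in $[-3L,3L]$. Apply (F4) to the measure $-V''$. Except with probability $\lesssim L/(\sigma\nu)$,
$$V(c_j+r)\ge V(c_j)+rx_j^*-\nu r^2\quad\text{for all }r.$$
Since $\Phi(x)+rx_j\ge V(c_j+r)$, optimizing over $r$ gives $\Phi(x)\ge\Phi(x^*)+(x_j-x_j^*)^2/(4\nu)$. Averaging over $j$, we have, except with probability $\lesssim a/\nu$,
$$\Phi(x)\ge\Phi(x^*)+\frac{\|x-x^*\|^2}{4d\nu}\quad\text{for all }x\in X.\tag{15}$$

*Step 2: choice of $\nu$.* We require $\mathcal E_1$, the conclusion of Lemma 3.4, inequality (15), and the conclusion of Proposition 3.1 for $\varepsilon_0,\dots,\varepsilon_{k_0}$. By (F1) and the choice of $\eta$, the first two requirements cost probability at most $\alpha/2$. Since $k_0\lesssim d\log(a/\alpha)\le(a/\alpha)^2$, the others cost
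$$\lesssim(a/\alpha)^7\big((a/\alpha)^2+\log\nu\big)/\nu .$$
The latter cost is at most $\alpha/2$ for $\nu=\lceil(a/\alpha)^{q_0}\rceil$ with a large absolute constant $q_0$. This choice also gives $\nu\ge40a$. Choose $q$ so that $L^*\ge\nu^{157}$. From now on all these requirements are met.

A measure $Q\in U_P$ gives a $\delta$-perturbation with $\delta=\sqrt p\,\mathscr D(P,Q)\le\varepsilon_0$. If no $\varepsilon_0$-perturbation is feasible, the first alternative of the theorem holds. Otherwise all are feasible. Writing $\vartheta=\vartheta(P)$, we then have, for every $\delta$-perturbation with $\delta\le\varepsilon_0$,
$$|\vartheta'-\vartheta|\le2\nu_*\max\{\delta,\bar\varepsilon\}.\tag{16}$$

*Step 3: the penalty is exact.* Every $x\in X$ satisfies
$$\varphi(x)\ge\vartheta-L_0\max\{\|h(x)\|,\bar\varepsilon\}.\tag{17}$$
If $\|h(x)\|\le\varepsilon_0$, this follows from (16) applied to $f'=f_P$ and the constant shift $C'=C_P-h(x)$. Otherwise it follows from $|\varphi|\le2L$ and $L_0\varepsilon_0=\nu\ge4L$.

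Since $\Phi(x^*)\le\vartheta$, (17) gives $\|h(x^*)\|\le\bar\varepsilon/4$. By Lemma 3.4, $M=M_\eta(x^*)$ has a right inverse $R$ with $\|R\|\le1/\eta$. For $\|e\|\le2\bar\varepsilon$ we have $\|Re\|\le\eta/(4L)$, so $x^*+Re\in X$ by (4).

Stationarity in the variables of $M$ says that the corresponding gradient of $\varphi$ is $-M^T\lambda$. Here $\|\lambda\|\le4L_0$, with equality if $h(x^*)\ne0$. Taylor's formula gives, for $\|e\|\le2\bar\varepsilon$,
$$\|h(x^*+Re)-h(x^*)-e\|\le\frac{\|e\|}8,\qquad\varphi(x^*+Re)\le\varphi(x^*)-\lambda^Te+\frac{\|e\|}8.\tag{18}$$

Suppose that $h(x^*)\ne0$, and take $e=\bar\varepsilon\lambda/(2\|\lambda\|)$. Then $\|h(x^*+Re)\|\le\bar\varepsilon$ and $\varphi(x^*+Re)\le\vartheta-2L_0\bar\varepsilon+\bar\varepsilon/16$, contrary to (17). Thus $h(x^*)=0$ and $\Phi(x^*)=\vartheta$.

*Step 4: the three assertions.* Given $z\in\mathcal B$, put $\hat y=\mathbb E_P[C^\Theta(z,\xi)]$ and let $y$ be a nearest point of $K$. As $K$ is a union of convex cones, $\|y\|\le\|\hat y\|\le2L$. So $x=(z,y)\in X$. Moreover,
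$$\|h(x)\|\le2\|\hat y-y\|,\qquad\varphi(x)\le\mathbb E_P[f^\Theta(z,\xi)]+\|\hat y-y\|.$$
Now (15) gives (i).

Consider a $\delta$-perturbation with $\delta\le\varepsilon_0$. From $\Phi\ge\vartheta$ we get $\vartheta'\ge\vartheta-5L_0\delta$. If $\delta\ge\bar\varepsilon$, then (16) gives $\vartheta'\le\vartheta+L_0\delta$.

If $\delta<\bar\varepsilon$, then by (18) the map $e\mapsto e-h'(x^*+Re)$ sends the ball of radius $2\delta$ into itself. A fixed point gives a feasible point, and (18) shows that $\vartheta'\le\vartheta+10L_0\delta$. This proves (iii).

Finally, the perturbation has an optimal solution by compactness. Every such solution $x'$ satisfies $\Phi(x')\le\vartheta'+5L_0\delta\le\vartheta+15L_0\delta$. By (15), $\|x'-x^*\|^2\le60d\nu L_0\delta$. Taking $\delta=\sqrt p\,\mathscr D(P,Q)$ proves (ii). □

Three comments are in order. First, one event of probability $1-\alpha$ serves all $Q\in U_P$. The measure $Q$ may therefore depend on $\Theta$, and its expected data need not be differentiable.

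Second, if $m>n$, each branch of $\mathcal B\times K$ has dimension $d-m<p$. Its image under $h-b$ is a null set, so $\mathcal F(P)=\emptyset$ almost surely.

Third, the theorem complements [3, Theorem 3.1] but does not contain it. That result applies to a prescribed problem with a uniform error bound. Theorem 3.1 applies to most problems near any problem satisfying Assumptions 3.1 and 3.2, however degenerate.

### 3.3 Size of the Error Bound Constant

Assumptions 3.1 and 3.2 of [3] require in particular that, for $z$ near $\mathcal F(P)$,
$$\operatorname{dist}(z,\mathcal F(P))\le\beta\|\min\{G,H\}\|\quad\text{or}\quad\operatorname{dist}(z,\mathcal F(P))\le\beta\|(-G,-H,G\circ H)_+\|,\tag{19}$$
respectively. Here $(G,H)=\mathbb E_P[C^\Theta(z,\xi)]$, and $\circ$ is the componentwise product.

**Proposition 3.2** *For every large $m$ there is a problem with $m$ complementarity pairs and $n=m+1$ that satisfies Assumptions 3.1 and 3.2 with $L=12$ and has the following property. For $\sigma=m^{-2}$, with probability at least an absolute positive constant, $\mathcal F(P)\ne\emptyset$ and either bound in (19), on any neighborhood of $\mathcal F(P)$, forces $\beta\ge2^{m/2}$.*

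*Proof* Write $z=(z',\zeta)\in\mathbb R^{m-1}\times\mathbb R^2$ and $\mu=m^{-1/2}$. Take $f=0$ and
$$(G_i,H_i)=(4z_i,\ \mu-4z_i)\quad(i<m),\qquad(G_m,H_m)=(2\|\zeta\|^2,\ 1).$$
Assumption 3.1 is immediate. Let $\|z\|=1$. If $\|z'\|\ge1/2$, the first $m-1$ pairs give $\operatorname{dist}(C,K)\ge4\|z'\|-1\ge1$. Otherwise the last pair gives distance at least $1$. So Assumption 3.2 holds.

Let $(a_0^T,b_0)$ be the row of $(A,b)$ belonging to $G_m$. Condition on the other rows, and assume that they form a matrix of norm at most $1/m$. By (F1), this has probability tending to one.

Set the slack of $G_m$ to zero, and let $k\in\{0,1\}^{m-1}$ select a zero slack in each other pair. The $2m-1$ equations other than that of $G_m$ are affine. For $\Theta=0$, their matrix in $z'$ and the remaining slacks has an inverse of norm at most $2$. Their solution $x_k+D_k\zeta$ is therefore within $O(1/m)$ of the solution for $\Theta=0$, uniformly for $\|\zeta\|\le1$.

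For large $m$, the remaining slacks are thus positive, $\|x_k\|\le2$ and $\|D_k\|\le2$. If $k\ne k'$ differ in $|k-k'|$ places, then $\|x_k-x_{k'}\|\ge\mu|k-k'|^{1/2}$. The $z'$-components of the two solutions are at least $\mu/8$ apart.

The equation of $G_m$ reads $2\|\zeta-\zeta_k\|^2+r_k=0$, where
$$\zeta_k=-D_k^Ta_0/4,\qquad r_k=b_0+a_0^Tx_k-\|D_k^Ta_0\|^2/8 .$$
Let $E_k$ be the event that $\|a_0\|\le1/m$ and $-2^{-m}\sigma\le r_k<0$. Given $a_0$, it restricts $b_0$ to an interval of length $2^{-m}\sigma$. With probability at least $1/2$ we have $\|a_0\|\le1/m$ and $|a_0^Tx_k|\le4\sigma$, and the interval then lies in $[-6\sigma,6\sigma]$. Hence $2^{-m}\lesssim\operatorname{Prob}(E_k)\lesssim2^{-m}$.

On the ball $\|a_0\|\le1/m$, the derivative of $r_k-r_{k'}$ in the unit direction of $x_k-x_{k'}$ is at least $\mu|k-k'|^{1/2}/2$. Integrating over $b_0$ and then along this direction gives
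$$\operatorname{Prob}(E_k\cap E_{k'})\lesssim4^{-m}(m/|k-k'|)^{1/2}.$$
The last factor has bounded average over $k'\ne k$. Thus $Y=\sum_k\mathbf 1_{E_k}$ satisfies $\mathbb EY\gtrsim1$ and $\mathbb EY^2\lesssim1$. By Cauchy–Schwarz, $\operatorname{Prob}(Y>0)\gtrsim1$.

On $E_k$ we have $\|(A,b)\|=O(1/m)$. The slack of $H_m$ is then positive at every feasible point, so the branches above contain all such points. On branch $k$, the feasible $\zeta$ form a circle about $\zeta_k$ of radius $0<\rho\le2^{-m/2}/m$.

Take a point on this branch with $\|\zeta-\zeta_k\|=\rho'<\rho$. Its $z$-component is at distance at least $\rho-\rho'$ from $\mathcal F(P)$, while $\|h\|\le4\rho(\rho-\rho')$. Both residuals in (19) are $\lesssim\operatorname{dist}((G,H),K)\le2\|h\|$. Letting $\rho'\uparrow\rho$ gives $\beta\gtrsim m2^{m/2}$. □

Theorem 3.1 applies to this family with $\alpha=1/m$. With probability bounded away from zero, (1) therefore holds with $L^*=m^{O(1)}$ while $\beta\ge2^{m/2}$.

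## 4 Empirical Probability Measure

Let $Q^N$ be the empirical measure of $N$ independent samples from $P$, drawn independently of $\Theta$. Problem (3) with $Q=Q^N$ is the SAA problem, with no relaxation of its constraints. Under the uniform error bound, [3, Theorem 4.1] gives an exponential rate for its value, with unspecified constants and for sufficiently large $N$. Theorem 3.1 leads to an explicit bound.

**Assumption 4.1** *For every $\xi$, each component of $(f,C)(\cdot,\xi)$ is bounded by $L$ in absolute value and is $L$-Lipschitz on $\mathcal B$.*

**Theorem 4.1** *Let the conditions of Theorem 3.1 and Assumption 4.1 hold. Fix $\Theta$ in the event of Theorem 3.1, and suppose that $\mathcal F(P)\ne\emptyset$. Let $N\ge1$ and $0<\epsilon\le1$. With probability at least*
$$1-2(p+1)\Big(\frac{9LL^*}\epsilon\Big)^n\exp\Big(-\frac{N\epsilon^2}{8(LL^*)^2}\Big),$$
*the SAA problem is feasible, $|\vartheta(Q^N)-\vartheta(P)|\le\epsilon$, and $S_{opt}(Q^N)\subset z^*+\sqrt\epsilon\,\mathcal B$.*

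*Proof* Put $\delta=\epsilon/L^*$. By (F2), $\mathcal B$ has a $\delta/(4L)$-net with at most $(9L/\delta)^n$ points. Fix a net point and one of the $p+1$ components. By Hoeffding's inequality, the sampling error exceeds $\delta/2$ with probability at most $2\exp(-N\delta^2/(8L^2))$.

The errors are $2L$-Lipschitz in $z$. If none exceeds $\delta/2$ on the net, then $\mathscr D(P,Q^N)\le\delta$, and Theorem 3.1 applies. □

For a fixed confidence level, the required sample size is thus $\epsilon^{-2}\log(2/\epsilon)$ times a polynomial in $d$, $L$, $1/\sigma$ and $1/\alpha$.

## 5 Conclusions

For bounded problems whose expected data have Lipschitz gradients, a small Gaussian perturbation of the slack form can replace the uniform error bound of [3]. With high probability, a feasible perturbed problem has a calm optimal value, Hölder calm solutions and an exact penalty, all with polynomial constants. This holds for any number of complementarity constraints up to the number of variables, even when the error bound constant is exponential.

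Several questions remain. The exponent $q$ given by the proof is very large, and we have not tried to reduce it. The proof also uses noise in the slack columns and in the inequalities describing $Z$. We do not know whether these can be left unperturbed. Finally, the argument uses global optimality throughout and gives no estimate for other stationary points.
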